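# The Price of Submodularity in Decompositions of Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a set function as a difference of submodular functions amounts to writing its Lovász extension as a difference of convex piecewise linear functions that are compatible with the braid fan. We ask how many linear pieces this compatibility costs, and show that the cost can be exponential. There are set functions on $d$ elements for which $d^3/4$ pieces suffice if the two convex functions are arbitrary, while both parts of every submodular decomposition have more than $2^d/(2d)$ pieces. In contrast, there is no cost for nondecreasing differences of matroid rank functions. For these we determine the unique minimal decomposition over all polyhedral complexes. For example, the bottleneck path function of a graph needs exactly one piece per spanning tree in its convex part. Finally, we prove that a max–min function is a difference of convex functions with slopes in $[0,1]$ if and only if it is a matroid port, which extends the Brickell–Davenport theorem from polymatroids to arbitrary convex functions.

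## 1. Introduction

Many methods for nonconvex optimization start by writing the objective as a difference $f=g-h$ of convex functions. If $f$ is continuous and piecewise linear (CPWL), then $g$ and $h$ can be chosen CPWL too (Melzer, 1986; Kripfganz and Schulze, 1987), and one would like them to have few linear pieces. Brandenburg, Grillo, and Hertrich (2025) made this search finite by prescribing a polyhedral complex on whose regions $g$ and $h$ must be affine. The admissible pairs then form a *decomposition polyhedron*, and the minimal ones are among its vertices.

One complex is distinguished. If $f$ is the Lovász extension of a set function $F$ and the complex is the braid fan, then the decomposition polyhedron consists of the ways to write $F$ as a difference of submodular functions. But $f$ also has decompositions that do not come from set functions, and the polyhedron does not see them. This raises the following question.

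**Problem 1.1.** How many more pieces does the best submodular decomposition of a set function need than the best arbitrary decomposition of its Lovász extension? For which functions is nothing lost?

Brandenburg et al. (2025, Proposition 6.7) show by one planar example that a natural choice of complex can miss the minimal decomposition. To our knowledge, no unbounded loss has been established for such a choice, and the comparison has not been made for the braid fan.

### 1.1. Our Contributions

We answer the first question of Problem 1.1 with an exponential separation, and we give a large class of functions for the second. Section 2 fixes the notation.

*An Exponential Separation.* In Section 3, we construct $\{0,1\}$-valued set functions on $d$ elements whose Lovász extensions have decompositions with at most $d^3/4$ pieces per part, while submodular decompositions need more than $2^d/(2d)$ (Theorem 3.1). The lower bound persists if all values are perturbed by less than $1/4$. A separation of $d^4$ from $2^{\sqrt d-2}$ holds even for a function built from the coordinates by maxima and minima alone (Theorem 3.5).

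*Matroid Quotients.* In Section 4, we consider nondecreasing differences of two matroid rank functions. After common components are discarded, the two rank functions form the unique minimal decomposition, with no complex fixed (Theorem 4.1 and Corollary 4.2). The optimal numbers of pieces are therefore the numbers of bases. The earlier exact results that we know concern univariate functions, positively homogeneous functions in the plane (Tran and Wang, 2024), and pairs $g,h$ whose breakpoints do not overlap in codimension one (Brandenburg et al., 2025, Proposition 4.16).

*Application to Max–Min Functions.* In Section 5, we characterize the max–min functions covered by Section 4, the matroid ports, by a bound on slopes (Theorem 5.1). We also show that order statistics are the only max–min functions whose decomposition polyhedron has a single vertex (Theorem 5.3). Thus every other port has a unique minimal decomposition although its polyhedron has several vertices.

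*Limitations.* A Lovász extension has at most $d!$ pieces, so our separation is optimal only up to a factor of order $\log d$ in the exponent. We do not decide whether every CPWL function has a decomposition of polynomial size (Brandenburg et al., 2025, Problem 9.1), although Theorem 3.1 refutes the analogous statement for submodular decompositions. Our bounds count pieces and do not concern the time needed to evaluate the two parts.

### 1.2. Further Related Work

Differences of submodular functions were introduced as an optimization tool by Narasimhan and Bilmes (2005); see also Iyer and Bilmes (2012) and El Halabi et al. (2023). Deza and Hall (2025) consider irreducible decompositions in the context of sums of squares. Bérczi et al. (2026) and Wang et al. (2026) measure a decomposition by the size of its values.

Pairs of convex sets that are minimal under inclusion, among all pairs with the same difference, have a large literature; see Grzybowski et al. (2008). We borrow from it the idea of shrinking a pair by cutting off a common part. Our small decompositions also draw on the observation of Ferroni (2022, Theorem 5.4) that relaxing a circuit-hyperplane stacks a small pyramid onto a matroid polytope. For matroids, our counting tool (Lemma 3.3) follows from the multiple exchange theorem of Greene (1973).

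Matroid ports go back to Lehman (1964), who proved that a connected matroid is determined by any one of its ports. Brickell and Davenport (1991) showed that the access structure of an ideal secret sharing scheme is a port; see Martí-Farré and Padró (2010) for the formulation with polymatroids. These two theorems give the case of Theorem 5.1 in which the decomposition is assumed to be submodular.

## 2. Preliminaries

Throughout, $E$ is a set with $d$ elements. We abbreviate $X\cup\{e\}$ by $X+e$ and $X\setminus\{e\}$ by $X-e$. An *$e$-line* is a line in $\mathbb R^E$ parallel to the $e$-th coordinate axis.

### 2.1. CPWL Functions and Decompositions

A function is *compatible* with a finite polyhedral complex covering $\mathbb R^E$ if it is affine on each region, and it is CPWL if such a complex exists. Its *number of pieces* $p(f)$ is the least number of regions of such a complex. A convex CPWL function $g$ is the maximum of its affine components, and $p(g)$ is the number of their gradients.

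A *decomposition* of $f$ is a pair $(g,h)$ of convex CPWL functions with $f=g-h$.

**Definition 2.1.** A decomposition $(g,h)$ is *optimal* if every decomposition $(\tilde g,\tilde h)$ of the same function satisfies $p(\tilde g)\ge p(g)$ and $p(\tilde h)\ge p(h)$, with equality in both only if $\tilde g-g$ is affine.

An optimal decomposition is thus the unique minimal one, up to affine functions, over all complexes. Adding an affine function to $g$ or to $h$ preserves optimality.

### 2.2. Set Functions

Set functions $F\colon 2^E\to\mathbb R$ satisfy $F(\emptyset)=0$ unless stated otherwise. For $e\notin X$, let $F(e\mid X)=F(X+e)-F(X)$. The element $e$ is *relevant* if $F(e\mid X)\neq0$ for some $X$. The function $F$ is *submodular* if $F(e\mid X)$ is nonincreasing in $X$ for every $e$.

For an ordering $\pi$ of $E$, let $\pi_{<e}$ be the set of predecessors of $e$, and define $y^\pi(F)\in\mathbb R^E$ by
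$$y^\pi(F)_e=F(e\mid\pi_{<e}).$$
The *braid fan* has one region for each $\pi$, consisting of the points whose coordinates are nonincreasing along $\pi$. The *Lovász extension* $\widehat F$ equals $\langle y^\pi(F),x\rangle$ on that region. Up to constants, the Lovász extensions are exactly the functions compatible with the braid fan, and $\widehat F$ is convex if and only if $F$ is submodular (Lovász, 1983).

A *submodular decomposition* of $F$ is a pair $(G,H)$ of submodular functions with $F=G-H$. We identify it with $(\widehat G,\widehat H)$. Modulo modular functions, these pairs form the decomposition polyhedron $\mathcal D(F)$.

A *max–min function* has the form $f(x)=\max_{C\in\mathcal A}\min_{e\in C}x_e$ for a nonempty family $\mathcal A$ of nonempty sets. Equivalently, $f=\widehat F$ for a nondecreasing $F\colon2^E\to\{0,1\}$ with $F(E)=1$. Here $F(X)=1$ means that $X$ contains a member of $\mathcal A$.

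### 2.3. Matroids

We use the following standard facts (Oxley, 2011). Let $L$ be a matroid with rank function $r_L$. The gradients of $\widehat r_L$ are the indicator vectors of the bases. Two distinct elements lie in the same *component* if and only if some circuit contains both. The one-element components are the loops and coloops. A *separator* is a union of components, or equivalently, a set whose rank and that of its complement add up to the rank of $L$. A separator intersects the ground set of any minor in a separator of that minor. Duality preserves components and exchanges deletion with contraction.

For matroids $M,N$ on $E$, the function $r_M-r_N$ is nondecreasing if and only if there is a matroid $L$ on a disjoint union $E\cup S$ with $M=L\setminus S$ and $N=L/S$. One can take $|S|=r_M(E)-r_N(E)$, and $N$ is called a *quotient* of $M$ (Oxley, 2011, Section 7.3).

If $S=\{s\}$ and $s$ is neither a loop nor a coloop, then $r_{L\setminus s}-r_{L/s}$ is called the *port* of $L$ at $s$. It equals $1$ on the sets that span $s$ and $0$ on all others, so its Lovász extension is a max–min function.

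## 3. An Exponential Separation

In this section, we show that fixing the braid fan can cost exponentially many pieces.

### 3.1. General Set Functions

**Theorem 3.1.** *For every $d\ge3$ there is a set function $F\colon2^E\to\{0,1\}$ with the following properties.*

1. *The function $\widehat F$ has at most $d^3/2$ pieces, and it has a decomposition $(g,h)$ with $p(g),p(h)\le d^3/4$.*
2. *Every submodular decomposition $(G,H)$ of $F$ satisfies $p(\widehat G),p(\widehat H)>2^d/(2d)$.*

*The second statement also holds for every $F'$ with $\max_X|F'(X)-F(X)|<1/4$.*

The function $F$ will be the indicator function of a short list of sets of equal weight. We first show that all such functions have small decompositions. Geometrically, the Newton polytope of $g$ will be the convex hull of one small pyramid per set, and that of $h$ the convex hull of their bases.

**Proposition 3.2.** *Let $w\in\mathbb R^E_{>0}$, and let $\mathcal X$ be a nonempty family of nonempty proper subsets of $E$ that all have the same weight $w(X)=\sum_{e\in X}w_e$. Let $F$ be the indicator function of $\mathcal X$ and put $q=\sum_{X\in\mathcal X}|X|(d-|X|)$. Then $p(\widehat F)\le2q$, and $\widehat F$ has a decomposition with $p(g)\le q+|\mathcal X|$ and $p(h)\le q$.*

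*Proof.* Scale $w$ so that $w_e\ge3$ for all $e$. For $X\in\mathcal X$, put
$$\ell_X(x)=\sum_{e\in X}w_ex_e,\qquad \gamma_X(x)=\max_{b\notin X}x_b-\min_{a\in X}x_a .$$
The function $\gamma_X$ is the maximum of $|X|(d-|X|)$ linear functions. By the definition of the Lovász extension, $\widehat F=\sum_{X\in\mathcal X}\max\{0,-\gamma_X\}$. Define
$$h=\max_{X\in\mathcal X}(\ell_X+\gamma_X),\qquad g=\max\Big\{h,\ \max_{X\in\mathcal X}\ell_X\Big\}.$$
These functions are convex and satisfy the stated bounds. We check that $g-h=\widehat F$ at each point $x$.

If $\gamma_X(x)\ge0$ for all $X$, then both sides vanish. Otherwise, fix $X$ with $\gamma_X(x)<0$, so that $\alpha=\min_{e\in X}x_e$ exceeds $\beta=\max_{e\notin X}x_e$. Let $Y\ne X$ be in $\mathcal X$. The sets $X\setminus Y$ and $Y\setminus X$ have equal weight, so both are nonempty. Choose $a\in X\setminus Y$ with $x_a$ largest and $b\in Y\setminus X$ with $x_b$ smallest. Then
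$$\gamma_Y(x)=x_a-x_b\ge\alpha-\beta=-\gamma_X(x)>0,$$
and
$$
\begin{aligned}
\ell_X(x)-\ell_Y(x)&=\sum_{e\in X\setminus Y}w_e(x_e-\alpha)+\sum_{e\in Y\setminus X}w_e(\beta-x_e)+w(X\setminus Y)(\alpha-\beta)\\
&\ge3(x_a-x_b)>\gamma_Y(x)-\gamma_X(x).
\end{aligned}
$$
Hence $\ell_X>\ell_X+\gamma_X>\ell_Y+\gamma_Y>\ell_Y$ at $x$. It follows that $g(x)-h(x)=-\gamma_X(x)=\widehat F(x)$.

The two cases also show that $\widehat F(x)=\max\{0,-\gamma_X(x)\}$ whenever $X$ attains the maximum defining $h(x)$. So on each region of $h$ we have $\widehat F=\max\{0,x_a-x_b\}$ for fixed $a,b$. The convex function $g+h=\widehat F+2h$ therefore has at most $2q$ regions, and these form a complex compatible with $g$ and $h$. ∎

The lower bound rests on the fact that two gradients of a convex Lovász extension force many others.

**Lemma 3.3.** *Let $H$ be submodular, let $\pi,\sigma$ be orderings of $E$, and let $T=\{e: y^\pi(H)_e>y^\sigma(H)_e\}$. Then $p(\widehat H)\ge2^{|T|}$.*

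*Proof.* For $U\subseteq T$, let $\tau$ list first $U$ in the order $\pi$ and then $E\setminus U$ in the order $\sigma$. If $e\in U$, then $\tau_{<e}\subseteq\pi_{<e}$, so $y^\tau(H)_e\ge y^\pi(H)_e$. If $e\in T\setminus U$, then $\tau_{<e}\supseteq\sigma_{<e}$, so $y^\tau(H)_e\le y^\sigma(H)_e<y^\pi(H)_e$. Thus the gradient $y^\tau(H)$ determines $U$. ∎

**Lemma 3.4.** *Let $E$ be the disjoint union of $A$ and $B$. Let $X_1,\dots,X_n$ be pairwise incomparable sets with*
$$\emptyset\ne X_1\cap A\subsetneq\dots\subsetneq X_n\cap A\qquad\text{and}\qquad\emptyset\ne X_j\cap B\ne B\ \text{ for all } j.$$
*Let $F$ be the indicator function of $\{X_1,\dots,X_n\}$, and let $\max_X|F'(X)-F(X)|<1/4$. Then every submodular decomposition $(G,H)$ of $F'$ satisfies $p(\widehat G),p(\widehat H)\ge2^n$.*

*Proof.* Order $A$ so that each $X_j\cap A$ is an initial segment, and let $a_j$ be its last element. Consider the nested sets
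$$U_j=(X_j\cap A)-a_j\ \subseteq\ V_j=X_j-a_j\ \subseteq\ W_j=U_j\cup B.$$
By the hypotheses, $F(a_j\mid\cdot)$ takes the values $0,1,0$ on them. Passing to $F'$ changes each value by less than $1/2$. Submodularity of $G$ and of $H$, respectively, gives
$$
\begin{aligned}
H(a_j\mid U_j)-H(a_j\mid V_j)&\ge F'(a_j\mid V_j)-F'(a_j\mid U_j)>0,\\
G(a_j\mid V_j)-G(a_j\mid W_j)&\ge F'(a_j\mid V_j)-F'(a_j\mid W_j)>0.
\end{aligned}
$$
So both $G(a_j\mid\cdot)$ and $H(a_j\mid\cdot)$ are strictly larger at $U_j$ than at $W_j$. Let $\pi$ list $A$ before $B$ and let $\sigma$ list $B$ before $A$, both using the chosen order on $A$. Then $\pi_{<a_j}=U_j$ and $\sigma_{<a_j}=W_j$. Lemma 3.3 applies to $G$ and to $H$ with $T\supseteq\{a_1,\dots,a_n\}$. ∎

*Proof of Theorem 3.1.* Put $k=\lceil\log_2d\rceil$ and $n=d-k$, so that $1\le n\le d-2\le2^k-2$. Let $A=\{a_1,\dots,a_n\}$ and $B=\{b_0,\dots,b_{k-1}\}$. Give each $a_j$ weight $1$ and each $b_i$ weight $2^i$. For $j=1,\dots,n$, let $B_j$ be the subset of $B$ of weight $n+1-j$. It is neither empty nor all of $B$. The sets
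$$X_j=\{a_1,\dots,a_j\}\cup B_j$$
all have weight $n+1$, so they are pairwise incomparable. Let $F$ be the indicator function of this family.

Proposition 3.2 gives the first statement, because $q+n\le(d-2)(d^2/4+1)\le d^3/4$. Lemma 3.4 gives the rest, because $2^n=2^d/2^k>2^d/(2d)$. ∎

### 3.2. A Monotone Example

A superpolynomial separation remains when $F$ is required to be nondecreasing.

**Theorem 3.5.** *Let $n\ge2$ and $d=n^2$, and partition $E$ into blocks $D_1,\dots,D_n$ of size $n$. Let $\widehat F$ be the max–min function*
$$\widehat F(x)=\max\Big\{\max_{j}\min_{e\in D_j}x_e,\ \max_{a,b}\min\{x_a,x_b\}\Big\},$$
*where $a,b$ range over pairs from different blocks. Then $\widehat F$ has a decomposition with $p(g),p(h)\le d^4$, while every submodular decomposition satisfies $p(\widehat G)\ge2^{n-2}$ and $p(\widehat H)\ge2^{n-1}$.*

*Proof.* We have $F=F_1+F_2$, where $F_1$ is the indicator function of $\{D_1,\dots,D_n\}$ and $F_2$ is that of the sets meeting at least two blocks. Proposition 3.2 decomposes $\widehat F_1$ with at most $d^2$ pieces per part. The identity $\widehat F_2(x)=\max_{a,b}(x_a+x_b)-\max_ex_e$ does the same for $\widehat F_2$. Adding the two decompositions proves the upper bound.

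Now let $(G,H)$ be a submodular decomposition. For $e$ in the block $D$, put $\theta_e=H(e\mid D-e)$. We have $F(e\mid D-e)=1$, and $F(e\mid X)=0$ for $X\subsetneq D-e$. Submodularity of $G$ therefore gives
$$H(e\mid X)>\theta_e\qquad\text{for all }X\subsetneq D-e.\tag{1}$$

Suppose first that some block $D$ satisfies $H(e\mid E\setminus D)\le\theta_e$ for all $e\in D$. Let $\pi$ begin with $D$ and let $\sigma$ end with $D$. By (1), we have $y^\pi(H)_e>\theta_e\ge y^\sigma(H)_e$ for every $e\in D$ except the last one in $\pi$.

Otherwise, each $D_j$ contains an element $e_j$ with $H(e_j\mid E\setminus D_j)>\theta_{e_j}$. Let $\pi$ begin and $\sigma$ end with $e_1,\dots,e_n$. Then $y^\pi(H)_{e_j}>\theta_{e_j}\ge y^\sigma(H)_{e_j}$ for all $j$.

In both cases, $y^\pi(H)$ exceeds $y^\sigma(H)$ in at least $n-1$ coordinates. Since $y^\pi(F)$ and $y^\sigma(F)$ are standard unit vectors, $y^\pi(G)$ exceeds $y^\sigma(G)$ in at least $n-2$ coordinates. Lemma 3.3 completes the proof. ∎

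**Remark 3.6.** Proposition 6.7 of Brandenburg et al. (2025) concerns the complex $\mathcal H_f$ cut out by all hyperplanes on which two linear components of $f$ agree. In Theorem 3.5, the linear components are the coordinates, so $\mathcal H_f$ is the braid fan. Hence the loss from fixing $\mathcal H_f$ can be superpolynomial.

## 4. Matroid Quotients

In this section, we prove that fixing the braid fan costs nothing for matroid quotients. We call a matroid $L$ on a disjoint union $E\cup S$ *anchored* if each of its components with at least two elements meets $S$.

**Theorem 4.1.** *Let $L$ be anchored, and put $M=L\setminus S$ and $N=L/S$. Let $g$ and $h$ be convex CPWL functions whose gradients are exactly the indicator vectors of the bases of $M$ and of $N$, respectively. Then $(g,h)$ is an optimal decomposition of $g-h$.*

The constant terms of the affine components are arbitrary here, so the theorem also covers valuated matroids supported on $M$ and $N$. For set functions, it has the following consequence.

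**Corollary 4.2.** *Let $M,N$ be matroids such that $F=r_M-r_N$ is nondecreasing. Then $\widehat F$ has an optimal decomposition that is submodular. If every element is relevant for $F$, then $(\widehat r_M,\widehat r_N)$ is optimal.*

*Proof.* Write $M=L\setminus S$ and $N=L/S$. A component $Z$ of $L$ that avoids $S$ contributes the same summand $r_L(X\cap Z)$ to $r_M(X)$ and to $r_N(X)$. Its elements are thus irrelevant, and turning them into loops does not change $F$. After doing so for all such components, we apply Theorem 4.1. ∎

We prove Theorem 4.1 by deletion and contraction. This requires a version of these operations for arbitrary decompositions, and a suitable element at which to apply them.

### 4.1. Deletion and Contraction of Decompositions

Fix $e\in E$. For a convex CPWL function $g$, let $g^+$ be the maximum of those affine components whose slope in direction $e$ is largest. Define $g^-$ in the same way with the smallest slope. We call $g$ *flat* if all its components have the same slope in direction $e$, and *bent* otherwise. Each component of $g$ is the unique maximizer somewhere, so it remains a component of any partial maximum containing it. We obtain the following facts.

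(a) We have $p(g)\ge p(g^\pm)$, with equality if and only if $g$ is flat. In that case, $g=g^+=g^-$.

(b) If $g$ is bent, then $p(g)\ge p(g^+)+p(g^-)$. In the case of equality, $g=\max\{g^+,g^-\}$, and the restriction of $g$ to any $e$-line has exactly one breakpoint, namely the zero of $g^+-g^-$.

(c) If $g-h=\tilde g-\tilde h$, then $g^\pm-h^\pm=\tilde g^\pm-\tilde h^\pm$. Indeed, both sides are affine on every $e$-line, and they agree once $\pm x_e$ is large.

**Lemma 4.3.** *Let $g,h$ be convex CPWL functions whose slopes in direction $e$ lie in $\{0,1\}$. Suppose that there is an $e$-line on which $f=g-h$ is not affine. If $(g^+,h^+)$ and $(g^-,h^-)$ are optimal, then so is $(g,h)$.*

*Proof.* Let $(\tilde g,\tilde h)$ be a decomposition of $f$. By (c) and optimality, $p(\tilde g^\pm)\ge p(g^\pm)$ and $p(\tilde h^\pm)\ge p(h^\pm)$. If $g$ is flat, then
$$p(\tilde g)\ge p(\tilde g^\pm)\ge p(g^\pm)=p(g).\tag{2}$$
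If $g$ is bent, consider an $e$-line on which $f$ is not affine. On it, $g$ has one breakpoint and $h$ has at most one, each with slope jump $1$. The two cannot coincide. So the slope of $f$ increases somewhere on this line, and $\tilde g=f+\tilde h$ is bent. Hence
$$p(\tilde g)\ge p(\tilde g^+)+p(\tilde g^-)\ge p(g^+)+p(g^-)=p(g).\tag{3}$$
By symmetry, $p(\tilde h)\ge p(h)$.

Now suppose that $p(\tilde g)=p(g)$ and $p(\tilde h)=p(h)$. Then equality holds throughout (2) or (3), and likewise for $h$. By optimality, the functions
$$\ell^\pm=\tilde g^\pm-g^\pm=\tilde h^\pm-h^\pm$$
are affine. If $g$ is flat, then so is $\tilde g$ by (a), and $\tilde g-g=\ell^+$ is affine. The same argument applies if $h$ is flat.

Assume that both are bent. Then $g^+-g^-=x_e-u$ and $h^+-h^-=x_e-v$, where $u$ and $v$ are continuous functions of the other coordinates. Put $\ell=\ell^+-\ell^-$, so that
$$\tilde g^+-\tilde g^-=x_e-u+\ell .$$
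Consider an $e$-line with $u\ne v$. On it, the slope of $f$ rises by $1$ at $x_e=u$ and falls by $1$ at $x_e=v$. By (b), each of $\tilde g$ and $\tilde h$ has exactly one breakpoint on this line. So that of $\tilde h$ is at $v$, and that of $\tilde g$ is at $u$ and has slope jump $1$. This means that $\ell$ vanishes at $x_e=u$ and has slope $0$ along the line. The lines with $u\ne v$ fill a nonempty open set, so $\ell=0$ everywhere. Thus $\tilde g=\max\{\tilde g^+,\tilde g^-\}=g+\ell^+$. ∎

### 4.2. Choosing an Element

Let $E^\circ$ be the set of elements of $E$ that are neither loops nor coloops of $L$. The next lemma is a variant of the familiar argument that picks an element on the smallest side of a 2-separation.

**Lemma 4.4.** *If $L$ is anchored and $E^\circ\ne\emptyset$, then there is an $e\in E^\circ$ such that both $L/e$ and $L\setminus e$ are anchored.*

*Proof.* Call $(e,A)$ an *obstruction* if $e\in E^\circ$ and $A\subseteq E-e$ is a component of $L/e$ or of $L\setminus e$ with $|A|\ge2$. If there is none, any element of $E^\circ$ works. Otherwise, choose one with $|A|$ minimum. By duality, we may assume that $A$ is a component of $L/e$. Pick $a\in A$. Then $a\in E^\circ$, and we show that there is no obstruction $(a,A')$.

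Write $r=r_L$ and $B=(E\cup S)\setminus A$, so that $e\in B$. Since $A$ is a separator of $L/e$,
$$r(A+e)+r(B)=r(E\cup S)+1.$$
Moreover, $a$ is not a loop of $L/e$, so $r(B+a)=r(B)+1$. Hence both $L/a$ and $L\setminus a$ restrict to $L|B$ on $B$.

We claim that every separator $W$ of $L|B$ with $e\notin W$ is a separator of $L$. Indeed, submodularity applied to $A+e$ and $B\setminus W$ gives
$$r(W)+r\big(A\cup(B\setminus W)\big)\le r(W)+r(B\setminus W)+r(A+e)-1=r(E\cup S).$$

Suppose that $(a,A')$ is an obstruction. By minimality, $A'\not\subseteq A-a$. So $Z=A'\cap B$ is a nonempty separator of $L|B$ that avoids $S$.

If $e\notin Z$, then $Z$ is a separator of $L$ by the claim. As $L$ is anchored, $Z$ consists of loops and coloops. Such elements cannot belong to a component of size at least two in a minor, a contradiction.

If $e\in Z$, then $B\setminus Z$ is a separator of $L$ by the claim, and so is its complement $A\cup Z$. This separator avoids $S$ and contains $e\in E^\circ$, which again contradicts that $L$ is anchored. ∎

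*Proof of Theorem 4.1.* We use induction on $|E^\circ|$. If $E^\circ=\emptyset$, then $M$ and $N$ have one basis each. So $g$ and $h$ are affine, and the pair is optimal.

Otherwise, choose $e$ by Lemma 4.4. Outside the coordinate $e$, the gradients of $g^+$ and $h^+$ are the indicator vectors of the bases of $M/e$ and $N/e$. In the coordinate $e$, each of the two functions has constant slope. After subtracting multiples of $x_e$, the pair $(g^+,h^+)$ thus satisfies the hypothesis of the theorem for $L/e$ with $e$ put back as a loop. By induction, it is optimal. The same holds for $(g^-,h^-)$, using $L\setminus e$.

If $g$ and $h$ are both flat, then $(g,h)=(g^+,h^+)$ and we are done. Assume that one of them is bent. By Lemma 4.3, it suffices to find an $e$-line on which $f=g-h$ is not affine.

Let $F=r_M-r_N$. Since $L$ is anchored and $e\in E^\circ$, some circuit $C$ contains $e$ and meets $S$. Put $X=(C\setminus S)-e$. Then $X+e$ is independent and $X\cup S$ spans $e$, so $F(e\mid X)=1$. If also $F(e\mid\emptyset)=F(e\mid E-e)=1$, then $e$ would be a loop of $N$ and a coloop of $M$, and both $g$ and $h$ would be flat. So these three numbers are not all equal. They are the slopes of $\widehat F$ on the $e$-line through the indicator vector of $X$, for $0<x_e<1$, $x_e>1$, and $x_e<0$, respectively. Hence $\widehat F$ is not affine on this line.

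Finally, $g-\widehat r_M$ and $h-\widehat r_N$ are bounded, so $\widehat F(x)=\lim_{t\to\infty}f(tx)/t$. Therefore $f$ cannot be affine on every $e$-line. ∎

**Example 4.5** (Bottleneck paths). Let $\Gamma$ be a connected graph with edge set $E$ and distinct vertices $u,v$, such that every edge lies on a $u$–$v$ path. The largest capacity of such a path is
$$f(x)=\max_{P\text{ a }u\text{–}v\text{ path}}\ \min_{e\in P}x_e .$$
Add a new edge $s=uv$, and let $L$ be the cycle matroid of the resulting graph. Then $L$ is anchored for $S=\{s\}$, and $f$ is the Lovász extension of its port. By Theorem 4.1, the optimal decomposition takes $g(x)$ to be the maximum weight of a spanning tree of $\Gamma$, and $h(x)$ the maximum weight of a spanning forest with two components separating $u$ from $v$. For $\Gamma=K_n$, every decomposition therefore satisfies
$$p(g)\ge n^{n-2}\qquad\text{and}\qquad p(h)\ge2n^{n-3},$$
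and up to affine functions exactly one attains both bounds.

**Example 4.6** (Monotonicity is needed). Let $A=\{a_1,\dots,a_{2n}\}$ and $B=\{b_1,\dots,b_{2n+1}\}$, and put
$$X_j=\{a_1,\dots,a_{2j},b_{2j+1},\dots,b_{2n+1}\}\qquad(j=1,\dots,n).$$
These sets have size $2n+1$ and pairwise symmetric differences of size at least four. So they are the circuit-hyperplanes of a sparse paving matroid $N$. If $M$ is the uniform matroid of the same rank, then $r_M-r_N$ is the indicator function of $\{X_1,\dots,X_n\}$. It has a decomposition with $O(n^3)$ pieces by Proposition 3.2, while submodular decompositions need $2^n$ by Lemma 3.4.

## 5. Application to Max–Min Functions

Order statistics are the ports of uniform matroids, and Brandenburg et al. (2025, Example 4.20) found their minimal decompositions by showing that the decomposition polyhedron has a single vertex. In this section, we determine which max–min functions are reached by our argument and which by theirs. Irrelevant elements can be removed from the ground set, so we exclude them.

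### 5.1. Decompositions with Small Slopes

The slopes of a max–min function in the coordinate directions lie in $[0,1]$. Lemma 4.3 needs a decomposition that obeys the same bound. It turns out that this bound alone forces compatibility with the braid fan.

**Theorem 5.1.** *Let $f=\widehat F$ be a max–min function for which every element is relevant. The following are equivalent.*

1. *$F$ is a matroid port.*
2. *There are convex functions $g,h\colon\mathbb R^E\to\mathbb R$, not assumed to be piecewise linear, with $f=g-h$ and with all slopes in the coordinate directions in $[0,1]$.*

*In this case, the pair $(g,h)$ is unique up to a common constant, and it is an optimal decomposition of $f$.*

We will show that $f$ determines $g$ along certain lines and that these lines connect all points. Call the $e$-line through $x$ *active* if there is a set $X\subseteq E-e$ with
$$F(e\mid X)=1\qquad\text{and}\qquad x_a\ge x_b\ \text{ for all }a\in X,\ b\notin X+e .$$
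Fix $R>0$. A *move* at a point $x\in[-R,R]^E$ replaces $x_e$ by $R$ or $-R$, provided that the $e$-line through $x$ is active. Moves change only relevant coordinates.

**Lemma 5.2.** *Let $F\colon2^E\to\{0,1\}$ be nondecreasing, where $F(\emptyset)=1$ and irrelevant elements are allowed. From every $x\in[-R,R]^E$, some finite sequence of moves brings all relevant coordinates to $R$.*

*Proof.* We use induction on $|E|$. If $F$ is constant, there is nothing to do. Otherwise, list the elements by nonincreasing coordinate. Along the initial segments of this list, $F$ jumps from $0$ to $1$ at some element $e$. So the $e$-line through $x$ is active, and we move $x_e$ to $R$.

Define $F^+(Y)=F(Y+e)$ and $F^-(Y)=F(Y)$ for $Y\subseteq E-e$. While $x_e=R$, every move for $F^+$ is a move for $F$. While $x_e=-R$, the same holds for $F^-$. By induction, we can bring all coordinates relevant for $F^+$ to $R$.

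Let $X$ be inclusion-minimal with $F(e\mid X)=1$. Since $F$ vanishes on all subsets of $X$, the set $X$ is also minimal with $F^+(X)=1$. Its elements are thus relevant for $F^+$, and their coordinates equal $R$. Hence the $e$-line is active, and we move $x_e$ to $-R$.

By induction again, we bring all coordinates relevant for $F^-$ to $R$, leaving the others unchanged. Every element of $E-e$ that is relevant for $F$ is relevant for $F^+$ or $F^-$, so its coordinate now equals $R$. The set $X$ shows once more that the $e$-line is active, and we move $x_e$ back to $R$. ∎

*Proof of Theorem 5.1.* If $F$ is the port of $L$ at $s$, then the Lovász extensions of $r_{L\setminus s}$ and $r_{L/s}$ satisfy the second statement.

Conversely, let $g,h$ be as in the second statement. On any $e$-line we have $f=\max\{\alpha,\min\{x_e,\beta\}\}$, where $\alpha\le\beta$ are the limits of $f$ as $x_e\to-\infty$ and $x_e\to+\infty$. As a function of the other coordinates, $\alpha$ is either a max–min function or identically $-\infty$. We claim that
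$$g-\max\{x_e,\alpha\}\ \text{ is constant on every active }e\text{-line}.\tag{4}$$
By continuity, it suffices to consider active lines on which the other coordinates are distinct. On such a line, $f$ has slope $F(e\mid X)=1$ on some interval, so $\alpha<\beta$. On $(\alpha,\beta)$, the slope bounds force $g$ to have slope $1$ and $h$ to have slope $0$. By convexity, $g$ has slope $1$ on $(\alpha,\infty)$ and $h$ has slope $0$ on $(-\infty,\beta)$. So $g=f+h$ has slope $0$ on $(-\infty,\alpha)$. This proves (4).

Let $x\in(-R,R)^E$ have distinct coordinates. By Lemma 5.2, a sequence of moves leads from $x$ to $(R,\dots,R)$. By (4), the change of $g$ in each move is determined by $f$. As $R$ is arbitrary, $g$ is unique up to a constant.

More precisely, each move changes $g$ by the difference of two numbers from the list $-R$, $R$, $(x_a)_{a\in E}$. Both the admissibility of the moves and the choice of the two list entries depend only on the order of the coordinates of $x$. Hence $g$ is affine with an integer gradient on the intersection of $(-R,R)^E$ with each region of the braid fan. Letting $R$ grow, we see that $g-g(0)$ is the Lovász extension of a submodular function with increments in $\{0,1\}$, that is, of a matroid rank function $r_M$.

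The same follows for $h=g-f$, with a matroid $N$. Now $F=r_M-r_N$ is nondecreasing and $F(E)=1$, so $F$ is a port by Section 2.3. Optimality follows from Corollary 4.2. ∎

### 5.2. Decomposition Polyhedra with a Single Vertex

**Theorem 5.3.** *Let $\widehat F$ be a max–min function for which every element is relevant. Then $\mathcal D(F)$ has a single vertex if and only if $\widehat F$ is an order statistic.*

*Proof.* For order statistics, this is Example 4.20 of Brandenburg et al. (2025). Conversely, let $(G,H)$ be the only vertex. Then $\mathcal D(F)$ is this vertex plus its recession cone. So for every submodular decomposition $(G',H')$, the function $G'-G=H'-H$ is submodular.

For distinct $i,j\notin X$, write $\delta_G(X;i,j)=G(i\mid X)-G(i\mid X+j)$. This quantity is symmetric in $i$ and $j$, and submodularity means that it is always nonnegative. For $i\in E$, define
$$G_i(X)=\max\{F(X),|X\cap\{i\}|\}-|X-i|^2,\qquad H_i=G_i-F.$$
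Both functions are submodular. Indeed, each is a $\{0,1\}$-valued function minus $|X-i|^2$. For pairs avoiding $i$, the quadratic term contributes $2$ to $\delta$ and the other term at least $-2$. For pairs containing $i$, it suffices to note that $G_i(i\mid X)=1-F(X)$ and $H_i(i\mid X)=1-F(X+i)$ are nonincreasing. Comparing $(G,H)$ with $(G_i,H_i)$ gives
$$0\le\delta_G(X;i,j)\le F(j\mid X),\qquad0\le\delta_H(X;i,j)\le F(j\mid X+i)\tag{5}$$
for all $X,i,j$.

If $\widehat F$ is not an order statistic, then $F(X)$ is not a function of $|X|$. So there are $X,i,j$ with $F(X+j)=1$ and $F(X+i)=0$. By monotonicity, $F(X)=0$ and $F(X+i+j)=1$.

Take a maximal chain of subsets of $E-i$ through $X$ and $X+j$. Along it, both $F(\cdot)$ and $F(\cdot+i)$ change only in the step from $X$ to $X+j$. By (5), neither $G(i\mid\cdot)$ nor $H(i\mid\cdot)$ changes in any other step. They do not change in this step either, by (5) with $i$ and $j$ exchanged, since $F(i\mid X)=F(i\mid X+j)=0$.

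Thus $G(i\mid\emptyset)=G(i\mid E-i)$, and submodularity makes $G(i\mid\cdot)$ constant on all subsets of $E-i$. The same holds for $H$. Consequently, $F(i\mid\cdot)$ is constant with value $F(i\mid X)=0$, contradicting the relevance of $i$. ∎

## 6. Outlook

Our separation stops short of $2^d$, while the braid fan has $d!$ regions. Lemma 3.3 cannot give more than $2^d$, so a larger lower bound would need a different argument.

**Problem 6.1.** Is there a constant $C$ such that, whenever $\widehat F$ has a decomposition with at most $q$ pieces per part, $F$ has a submodular decomposition with at most $C^dq^C$ pieces per part?

We also do not know whether the exponent $\sqrt d$ in Theorem 3.5 can be replaced by a linear one, or which max–min functions other than matroid ports have an optimal decomposition.
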